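# On Feature Selection after Lazy Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model whose output is multiplied by a large factor $\alpha$ first behaves like a kernel method. This "lazy training" is usually contrasted with the ability of neural networks to find the few inputs that matter. We prove that, with fresh data, the first behavior gives way to the second, for arbitrary feature distributions. Take any bounded regression problem on $r$ features. Append $d-r$ independent, standardized, irrelevant features with arbitrary bounded laws, add Gaussian noise, and rotate. At large scale, unmodified gradient flow on a three-layer network gets within any fixed $\varepsilon$ of the Bayes risk in time $O(\alpha^2d^\ell)$, where the integer $\ell$ depends only on the $r$-dimensional problem. Stochastic gradient descent does the same at a total cost $d^{O(\ell)}$, while the linearized network learns nothing. Earlier guarantees for general targets required Gaussian inputs and idealized dynamics. Our result cannot be deduced from them by Gaussian approximation, because the signal may be far smaller than the error in the central limit theorem. We show instead that the non-Gaussian terms are proportional to the signal.

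## 1 Introduction

Chizat, Oyallon and Bach [10] showed that a differentiable model with zero initial output follows its linearization when it is rescaled by a large factor $\alpha$. For the population risk, and under a constant rank assumption, they proved that training then stops at a local minimum next to the initialization. They concluded that this regime is unlikely to account for the success of neural networks. What remained to be explained, in their view, was how gradient methods select features in high dimension.

Much has since been learned about this question, mostly for Gaussian inputs. The known guarantees concern special targets [12, 21], modified algorithms such as layer-wise training [1, 20], or idealized dynamics with a non-parametric link function [6, 18]. In this work we treat an unmodified algorithm and an arbitrary joint law of the relevant features and the label. The irrelevant features need not be Gaussian either. The large scale is what makes this possible: it keeps the upper layers at their optimum, and this forces the first layer to discard the irrelevant inputs.

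### 1.1 Presentation of the problem

We observe pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with
$$x=\bar x+G,\qquad \bar x=(s,\xi_{r+1},\dots,\xi_d),\qquad G\sim\mathcal N(0,I_d).$$
The pair $(s,y)\in\mathbb R^r\times\mathbb R$ is a low-dimensional learning problem and the $\xi_j$ are irrelevant features. The vector $G$ is measurement or augmentation noise, whose size we take as the unit. Examples include Gaussian mixtures with arbitrary labels ($\xi=0$), noisy juntas on a hypercube, and any finite data set padded with centered biased bits. The algorithm is rotation invariant, so our guarantees also hold when $x$ is multiplied by an unknown orthogonal matrix.

Write $z=(x_1,\dots,x_r)$ and $y^\star=\mathbb E[y|x]=\mathbb E[y|z]$. The goal is to minimize the excess risk
$$R(f)=\tfrac12\|f-y^\star\|^2 .$$
Throughout, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean or Frobenius norm. Our network has the form $g(Ux)$, where $U\in\mathbb R^{k\times d}$ is a narrow first layer and $g$ is a wide network. The best risk available from the representation $Ux$ is
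$$B(U)=R\big(g_U(U\,\cdot)\big),\qquad g_U(\zeta)=\mathbb E[y\,|\,Ux=\zeta].$$

### 1.2 Why does lazy training end?

**Zero output is a singular point.** The trapping result [10, Thm. 2.5] assumes that $h(w_0)=0$ and that $Dh$ has constant rank near $w_0$. For models with a linear readout, these two assumptions together force linearity.

**Proposition 1.1.** *Let $h$ be a $C^1$ map from $\mathbb R^p$ to a Hilbert space, linear in one block of parameters. If $h(w_0)=0$ and $Dh$ has constant rank near $w_0$, then $h(w)\in\operatorname{Im}Dh(w_0)$ for all $w$ near $w_0$.*

The tangent model is therefore free to evolve. In our setting it does so on the time scale $\alpha^2$, beyond the horizons studied in [10, 7].

**A formal computation.** Suppose that the upper layers always compute $g=g_U$. The column $v_j$ of $U$ attached to an irrelevant feature then has velocity $\mathbb E[(y-g)\nabla g\,x_j]$. If $x_j$ is standard Gaussian, Stein's lemma gives
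$$v_j'=\mathbb E[(y-g)\nabla^2g]\,v_j-\mathbb E[\nabla g\nabla g^\top]\,v_j .$$
The first term vanishes because $g$ is a conditional expectation, so the irrelevant columns contract. Moreover $UU^\top$ is conserved, so the relevant columns gain what the others lose.

**Non-Gaussian features.** A random first layer has squared overlap of order $1/d$ with the relevant features. The resulting signal can be as small as $d^{-\ell}$ for any integer $\ell$, whereas the law of the irrelevant part of $Ux$ is Gaussian only up to errors of order $1/d$. To handle this, we expand in cumulants. At every order, the term containing $y-g$ vanishes for the same reason as above. What is left is quadratic in the derivatives of $g$, and we show that it is small *relative* to the signal.

### 1.3 Content and contributions

- In Section 2, we first prove a comparison theorem for general differentiable models, with polynomial dependence on the time horizon and no assumption on the rank or conditioning of $Dh$. We then prove that the gradient flow of $B$ converges globally from a random initialization. Together these give our main result, Theorem 2.4, and its version for stochastic gradient descent (SGD).
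- In Section 3, we show that neither the linearized network nor any fixed feature map of polynomial dimension has this property.

All proofs are in the appendix. We make no attempt to optimize exponents.

## 2 Analysis of the Dynamics after Lazy Training

### 2.1 Theoretical setting

**Assumption 2.1.** *The variables $(s,y),\xi_{r+1},\dots,\xi_d,G$ are independent. The label and the coordinates of $\bar x$ are bounded by $L$. The $\xi_j$ are centered and have a common variance.*

The $\xi_j$ may be discrete, skewed, and differently distributed. We write $\nu\ge1$ for the variance of $x_j$, $j>r$.

**Leap exponent.** Let $\ell\geq1$ be the smallest integer such that, for every subspace $V\subset\mathbb R^r$ with orthogonal projection $\Pi_V$,
$$\operatorname{Cov}\big(y,q(z)\,\big|\,\Pi_Vz\big)=0\ \text{ for all polynomials $q$ of degree}\le\ell\quad\Longrightarrow\quad\mathbb E[y|\Pi_Vz]=y^\star. \tag{1}$$
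This extends the leap of [1, 6] to non-Gaussian features. It depends only on the law of $(s,y)$, and it is always finite (Lemma A.4).

**Network.** Let $\sigma$ be a smooth activation with $\inf\sigma'>0$ and bounded derivatives of every order $\ge1$, such as the identity or a leaky softplus. For $k\ge r$ and $m$ even, define
$$h(w)(x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\langle b_i,\hat\zeta\rangle_+,\qquad\hat\zeta=(\sigma(Ux),1),\qquad w=(U,b,a).$$
At initialization, $U_0$ is uniform among matrices with orthonormal rows. Independently, $b_1,\dots,b_{m/2}$ are i.i.d. uniform on the sphere $\mathbb S^k$, and we set $b_{i+m/2}=b_i$ and $a_i=-a_{i+m/2}=\tau$. The choice $\tau=1$ is the symmetrization used in [10], and $\tau=0$ is a zero readout. In both cases $h(w_0)=0$.

**Gradient flows.** As in [10], $w_\alpha$ denotes a gradient flow of $F_\alpha(w)=\alpha^{-2}R(\alpha h(w))$ started at $w_0$. All layers are trained together at the same rate, without projection or regularization. The path $w(t)=w_\alpha(\alpha^2t)$ is a gradient flow of
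$$F(w)=R(\alpha h(w)).$$
This function is $C^1$ in the region that the flow visits, and our statements hold for every solution.

Constants $C,c>0$, and the meaning of "$d$ large", depend only on the law of $(s,y)$, on $L,k,\sigma$ and on the accuracy $\varepsilon\in(0,1)$.

### 2.2 Bounds with a long time horizon

Our first result is not specific to neural networks. It compares the gradient flow of an objective $F$ to that of a lower bound $B$ which a block of fast parameters can almost attain.

**Theorem 2.2 (Slow dynamics).** *Let $F\ge B\ge0$ be $C^1$ on an open set $\Omega\ni w_0$, and put $\mathcal E=F-B$. Let $K\ge\max(1,F(w_0))$, let $\delta\in(0,1]$, and let $\Pi$ be an orthogonal projection. Assume that at every $w\in\Omega$ with $F(w)\le F(w_0)+1$,*

*(i) $\mathcal E\le\langle\nabla F,\Pi(w-w_0)\rangle+\delta(1+|\nabla F|)$;*

*(ii) $|\nabla B|\le K$ and $|\langle\nabla B,\nabla\mathcal E\rangle|\le\frac12|\nabla\mathcal E|^2+K\sqrt{\mathcal E}$.*

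*Let $T\ge1$ and $T'\le T$. If $w:[0,T']\to\Omega$ is absolutely continuous, starts at $w_0$ and satisfies $|w'+\nabla F(w)|\le\delta/T$, then*
$$\int_0^{T'}\mathcal E(w)\,dt\le6\sqrt K\,T\delta\qquad\text{and}\qquad\int_0^{T'}|w'+\nabla B(w)|\,dt\le11\,KT\delta^{1/4}.$$

For a linear readout started at zero, (i) follows from convexity, with $\delta$ equal to an approximation error plus $O(1/\alpha)$. No singular value of $Dh$ appears. The proof is an energy argument in the spirit of [19]. Eliminating a linear block is the idea of variable projection [13], which has been applied to neural networks through unequal learning rates [16, 5, 8]. Here the scale $\alpha$ produces the separation of time scales.

### 2.3 Convergence to the Bayes risk

**The slow flow.** The next result is the core of the paper. It concerns trajectories from a random initialization, and does not require $B$ to be free of spurious local minima.

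**Theorem 2.3 (Global convergence of the slow flow).** *Under Assumption 2.1, for $d$ large, the following holds with probability at least $1-\varepsilon$ over $U_0$. Let $T\le d^{\ell+1}$, and let $(W(t))_{t\le T}$ be an absolutely continuous path of matrices with orthonormal rows, such that $W(0)=U_0$ and $\int_0^T|W'+\nabla B(W)|\,dt\le d^{-2}$. Then the set of times at which $B(W(t))\ge\varepsilon$ has measure at most $Cd^\ell$.*

**The network.** Combining the two theorems gives our main result.

**Theorem 2.4 (Feature selection at large scale).** *Under Assumption 2.1, there is a constant $C_0$ such that the following holds for $d$ large, with $T=C_0d^\ell$. Let $\alpha\ge d^{26\ell}$. Assume that $m\ge d^{52\ell}$ if $\tau=0$, and that $m\ge\alpha^8$ if $\tau=1$. Then, with probability at least $1-\varepsilon$ over the initialization, the gradient flow is defined up to time $\alpha^2T$ and*
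$$R\big(\alpha h(w_\alpha(\alpha^2T))\big)\le\varepsilon .$$
*Up to that time, the upper layers $(b,a)$ stay within distance $d^{-2}$ of their initial value.*

Three features of this statement deserve mention.

- For $\tau=0$, one finite width works for all $\alpha\ge d^{26\ell}$. No scale, however large, traps the flow.
- For $\tau=0$ we may take $\alpha=\sqrt m$, so the theorem covers a network with no scale factor at all.
- The exponents depend on $\ell$ alone. The number $r$ of relevant features and the accuracy $\varepsilon$ otherwise enter only the constants.

**Corollary 2.5 (SGD).** *In the setting of Theorem 2.4, consider SGD on the square loss with fresh mini-batches and one step-size for all layers. For a suitable step-size and batch size, it reaches $R\le\varepsilon$ with probability at least $1-2\varepsilon$, using $(\alpha md^\ell)^{O(1)}$ samples and steps. With the smallest admissible $\alpha$ and $m$ this is $d^{O(\ell)}$, and the constant in the exponent is universal.*

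**Relationship to the convergence result in [6].** The closest earlier work is that of Bietti, Bruna and Pillaud-Vivien. For Gaussian inputs, they prove global convergence of the gradient flow of $B$ on the Grassmannian. They also describe its saddle-to-saddle structure and obtain the sharper time $d^{\ell-1}$. We take from them the idea of following the singular values of the overlap with the relevant features. Their analysis rests on Hermite expansions and on a closed equation for this overlap, and neither is available here. A joint flow for one Gaussian direction is analyzed in [18].

**Other related results.** Stein's lemma was used in [17] to show that irrelevant weights vanish under weight decay, for Gaussian inputs. The results of [9] cover spherically symmetric or nearly Gaussian inputs, for one direction and a known link function. The lower bounds for SGD in [4] indicate that an exponent growing with $\ell$ should be expected.

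## 3 Comparison with Linear Methods

The best constant predictor has risk $R_0=\frac12\operatorname{Var}(y^\star)$. The lazy phase does essentially no better.

**Proposition 3.1 (The lazy phase).** *With probability at least $1-\varepsilon$, every $f\in\operatorname{Im}Dh(w_0)$ satisfies $R(f)\ge R_0-C/d$, and*
$$R\big(\alpha h(w_\alpha(t))\big)\ge R_0-C\big(1/d+t/\alpha^2\big).$$

The factor $\alpha^2$ in Theorem 2.4 is therefore necessary. Using another fixed feature map does not solve the problem either.

**Proposition 3.2 (Fixed features).** *Suppose that $\xi=0$, that $y^\star$ is not constant, and that the inputs undergo a uniformly random rotation. For every integer $n$ there is $c_n>0$ with the following property. If $\mathcal H_d$ is a linear space of functions of dimension at most $d^n$, chosen independently of the rotation, then $\inf_{f\in\mathcal H_d}R(f)\ge c_n$ with probability tending to $1$ as $d\to\infty$.*

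In contrast, a network with $d^{O(\ell)}$ parameters reaches every fixed accuracy.

## 4 Discussion

In the model studied here, lazy training and feature selection are two stages of one trajectory. The upper layers remain lazy throughout. Because they stay optimal, the first layer descends the Bayes risk of its own representation, and this descent succeeds whatever the laws of the features. There is no conflict with the over-parameterized results of [10]: when a finite training set is fitted during the lazy phase, no gradient is left to drive the second stage.

The result has limits. The exponents are large, and one constant comes from a compactness argument. We use a narrow first layer with orthogonal initialization, Gaussian noise on the inputs, and irrelevant features that are independent with equal variances. We prove nothing about the two-layer experiments of [10], although Proposition 1.1 shows that their symmetrized initialization lies outside the constant rank theory. Dependent irrelevant features seem to us the most interesting next case.

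# Supplementary material

- Appendix A: The Bayes risk of a representation
- Appendix B: Proofs of the main results

## A The Bayes risk of a representation

Let $\mathcal U=\{U:|UU^\top-I|<1/2\}$. We write $Q=UU^\top$ and $\zeta=Ux$. By Hoeffding's inequality, $\Delta\bar x$ and $\Delta x$ are sub-Gaussian with constant $C|\Delta|$ for every $\Delta\in\mathbb R^{k\times d}$.

### A.1 Regularity

**Lemma A.1.** *Let $U\in\mathcal U$.*

*(a) The density $p_U$ of $\zeta$ and the function $g_U$ are smooth, with*
$$p_U\le Ce^{-c|\zeta|^2},\qquad|\nabla\log p_U|\le C(1+|\zeta|),\qquad|\nabla^ng_U|\le C_n(1+|\zeta|)^n\quad(n\ge0).$$

*(b) If $g$ is locally Lipschitz with a gradient of polynomial growth, then*
$$\mathbb E\big[(g-y)\langle\nabla g,\Delta x\rangle\big]=\tfrac12\mathbb E\big[(g-y)^2S_\Delta\big],\qquad S_\Delta=\langle Q^{-1}UG,\Delta x\rangle-\operatorname{tr}(Q^{-1}\Delta U^\top), \tag{2}$$
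*and $\|S_\Delta\|\le C|\Delta|$.*

*(c) $B$ is $C^1$ on $\mathcal U$, with $\nabla B(U)=\mathbb E[(g_U-y)\nabla g_U\,x^\top]$. Moreover $|\nabla B|\le C$ and $\nabla B(U)U^\top=0$.*

*Proof.* (a) The bound on $p_U$ holds because $\zeta$ is the sum of the sub-Gaussian vector $U\bar x$ and an independent $\mathcal N(0,Q)$ vector.

Given $\zeta$, the law of $(\bar x,y)$ is the prior reweighted by $\exp(-\frac12|Q^{-1/2}(\zeta-U\bar x)|^2)$. This weight is at most $1$, and its mean is at least $e^{-C(1+|\zeta|^2)}$ by Jensen's inequality. Hence
$$\mathbb P(|U\bar x|>t\,|\,\zeta)\le Ce^{C(1+|\zeta|^2)-ct^2},\qquad\text{so}\qquad\mathbb E[|U\bar x|^n\,|\,\zeta]\le C_n(1+|\zeta|)^n.$$
Now $\nabla\log p_U=Q^{-1}(\mathbb E[U\bar x|\zeta]-\zeta)$. Likewise, $\nabla^ng_U$ is a sum of products of conditional moments of $(y,Q^{-1}U\bar x)$, of total degree $n$ in the second variable. The bounds follow.

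(b) The left side is the mean derivative of $\frac12(g(Ux)-y)^2$ along the vector field $x\mapsto U^\top Q^{-1}\Delta x$. Integrating by parts in $G$ gives (2). The bound on $S_\Delta$ follows from Cauchy–Schwarz.

(c) For fixed $d$, the function $g_U(\zeta)$ is smooth in $(U,\zeta)$, with derivatives of polynomial growth in $\zeta$. We may therefore differentiate $\frac12\mathbb E(g_U(Ux)-y)^2$ under the expectation. Since $\mathbb E[g_U-y\,|\,\zeta]=0$, the term containing $\partial_Ug_U$ vanishes, and so does $\nabla B\,U^\top=\mathbb E[(g_U-y)\nabla g_U\zeta^\top]$. The bound on $\nabla B$ follows from (b). ∎

### A.2 Higher derivatives are controlled by the first

In the rest of Appendix A, $W=(A,v_{r+1},\dots,v_d)$ has orthonormal rows, with $A\in\mathbb R^{k\times r}$, and $g=g_W$. Set
$$\omega=d^{-9/20},\qquad\rho=d^{1/20}\omega=d^{-2/5},\qquad\iota=d^{-\ell-2},\qquad N=21(\ell+2),$$
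$$H=\mathbb E[\nabla g\nabla g^\top]+\iota^2I,\qquad|v|_H^2=v^\top Hv,\qquad\mathcal S=\sum_{j>r}|v_j|_H^2 .$$
The quantity $\mathcal S$ measures the sensitivity of the predictor to the irrelevant features.

**Lemma A.2.** *For $d$ large, all $v\in\mathbb R^k$ and all $0\le n\le N$, we have $\|\nabla^n\partial_vg\|\le2d^{n/20}|v|_H$.*

*Proof.* Take $|v|=1$ and put $u=\partial_vg$ and $M_n=\|\nabla^nu\|+\iota$. For $n\ge1$, integration by parts gives
$$\|\nabla^nu\|^2\le\|\nabla^{n-1}u\|\Big(\sqrt k\,\|\nabla^{n+1}u\|+\big\|\,|\nabla\log p_W|\,|\nabla^nu|\,\big\|\Big).$$
Split the last norm at $|\zeta|=\log d$. By Lemma A.1(a), the outer part is at most $\iota$ for $d$ large. Therefore
$$M_n^2\le4k\,M_{n-1}M_{n+1}+C(\log d)\,M_{n-1}M_n,\qquad1\le n<N. \tag{3}$$

Let $n$ maximize $(8k)^{n^2/2}d^{-n/20}M_n$ over $\{0,\dots,N\}$. It cannot be $N$, since $M_N\le C$ and $d^{-N/20}=o(\iota)$. If $0<n<N$, maximality gives
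$$M_{n-1}M_{n+1}\le M_n^2/(8k),\qquad M_{n-1}\le Cd^{-1/20}M_n.$$
Then (3) reads $1\le\frac12+o(1)$, a contradiction. So the maximum is at $0$, and $M_n\le d^{n/20}M_0\le2d^{n/20}|v|_H$ for all $n\le N$. ∎

### A.3 The gradient in an irrelevant column

Let $\kappa_j=\mathbb Ex_j^3$, and for $u\in\mathbb R^k$ define the bilinear form
$$\mathcal Q_u(v,v')=\mathbb E\big[2\,\partial_vg\,\partial_{v'}\partial_ug+\partial_{v'}\partial_vg\,\partial_ug\big].$$
By Lemma A.2,
$$|\mathcal Q_u(v,v')|\le Cd^{1/20}|v|_H\,|v'|\,|u|_H. \tag{4}$$

**Lemma A.3.** *If $d$ is large and $\max_j|v_j|\le\omega$, then*
$$-\nabla_{v_j}B(W)=-\nu Hv_j+q_j+p_j+O(\iota^2|v_j|),$$
*where, for all $u\in\mathbb R^k$,*
$$\langle q_j,u\rangle=-\tfrac12\kappa_j\mathcal Q_u(v_j,v_j),\qquad|\langle q_j,u\rangle|\le C\rho|v_j|_H|u|_H,\qquad|\langle p_j,u\rangle|\le C\rho^2|v_j|_H|u|_H .$$

*Proof.* We use the cumulant expansion [3]. For a centered variable $X$ with cumulants $\kappa^{(n)}$, the identity
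$$\mathbb E[X\varphi(X)]=\sum_{n=1}^N\frac{\kappa^{(n+1)}}{n!}\,\mathbb E\varphi^{(n)}(X)$$
is exact for polynomials of degree at most $N$. By Taylor's formula, if $|\varphi^{(N+1)}(t)|\le M(1+|t|)^{N+2}$, it holds up to an error $CM$, where $C$ depends only on $N$ and the moments of $X$.

Apply it to $X=x_j$ and $\varphi=(y-g)\partial_ug$, conditionally on $y$ and the other coordinates. The left side averages to $-\langle\nabla_{v_j}B,u\rangle$. By Lemma A.1(a), the mean error is at most $C|u||v_j|^{N+1}\le C\iota^2|u||v_j|$. With $v=v_j$, Leibniz's rule gives
$$\varphi^{(n)}=(y-g)\,\partial_v^n\partial_ug-\sum_{i=1}^n\binom ni\partial_v^ig\;\partial_v^{n-i}\partial_ug .$$
The first term has mean zero, since $\mathbb E[y-g\,|\,\zeta]=0$. By Lemma A.2, the mean of the sum is at most $C\rho^{n-1}|v|_H|u|_H$ in absolute value.

The order $n=1$ contributes $-\nu u^\top(H-\iota^2I)v$. The order $n=2$ defines $q_j$, and the remaining orders define $p_j$. ∎

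### A.4 A suboptimal predictor is sensitive to irrelevant features

We use the fact that polynomials are dense in $L^2$ of any sub-Gaussian law.

**Lemma A.4.** *The leap exponent $\ell$ is finite.*

*Proof.* Given $\Pi_Vz=\Pi_Vt$, the law of $(s,y)$ is the prior reweighted by $\exp(\langle t,\Pi_Vs\rangle-|\Pi_Vs|^2/2)$. Moreover $z$ is distributed as $\Pi_Vt+(I-\Pi_V)(s+G')$, with $G'$ an independent standard Gaussian vector. Hence the conditional covariance in (1) is continuous in $t$. For fixed $t$ and $q$, it is a real-analytic function of $V$ on each Grassmannian.

The ring of real-analytic functions on a compact analytic manifold is Noetherian [11]. So the ideals generated by these functions, for all $t$ and all $q$ of degree at most $n$, stabilize as $n$ grows. At a common zero $V$ of the limiting ideal, $y^\star-\mathbb E[y|\Pi_Vz]$ is orthogonal to every polynomial in $z$, and therefore vanishes. ∎

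**Lemma A.5.** *Let $\mu$ be the smallest eigenvalue of $A^\top A$. If $d$ is large, $\max_j|v_j|\le\omega$ and $B(W)\ge\varepsilon$, then $\mathcal S\ge c\mu^\ell$.*

*Proof.* **Step 1.** Let $\bar g=\mathbb E[g(\zeta)|z]$. We apply the Efron–Stein inequality to the variables $(\xi_j,G_j)_{j>r}$. By the Gaussian Poincaré inequality, $G_j$ contributes at most $|v_j|_H^2$. The variable $\xi_j$ contributes at most $\|g(\zeta-\xi_jv_j)-g(\zeta)\|^2$. By Taylor's formula of order $N$ at $\zeta$ and Lemma A.2, this norm is at most $C|v_j|_H+C|v_j|^{N+1}\le C|v_j|_H$. Thus
$$\|g-\bar g\|^2\le C\mathcal S. \tag{5}$$

**Step 2.** Write $\zeta=Az+\eta$, where $\eta=\sum_{j>r}v_jx_j$ is independent of $(z,y)$. On polynomials of a given degree, the map $P\mapsto\mathbb EP(\cdot+\eta)$ is the identity plus a nilpotent map with bounded entries. So each polynomial $P$ equals $\mathbb E\tilde P(\cdot+\eta)$ for a polynomial $\tilde P$ with comparable coefficients. Then
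$$\mathbb E[yP(Az)]=\mathbb E[y\tilde P(\zeta)]=\mathbb E[g\tilde P(\zeta)],\qquad\mathbb E[\bar gP(Az)]=\mathbb E[\bar g\tilde P(\zeta)].$$
Subtracting and using (5),
$$\big|\mathbb E[(y-\bar g)P(Az)]\big|\le C_P\sqrt{\mathcal S}, \tag{6}$$
where $C_P$ depends on $P$ only through its degree and a bound on its coefficients.

**Step 3.** Suppose that the lemma fails. Then there is a sequence of instances with the same law of $(s,y)$, with $B(W)\ge\varepsilon$, and with $\mathcal S/\mu^\ell\to0$.

Write the singular value decomposition $A=\sum_{i\le r}\sqrt{\mu_i}\,u_io_i^\top$, and pass to a subsequence along which all its factors converge. Let $V$ be the span of the limits of those $o_i$ for which $\lim\mu_i>0$. The functions $\mathbb Eg(\cdot+\eta)$ are uniformly bounded and locally equi-Lipschitz. So along a further subsequence, $\bar g$ converges pointwise and boundedly to a function $\bar g_\infty$ of $\Pi_Vz$.

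Apply (6) to $P(t)=\prod_i\langle u_i,t\rangle^{\beta_i}$, where the exponents of the indices with $\mu_i\to0$ sum to at most $\ell$. Eventually $\prod_i\mu_i^{\beta_i}\ge c_\beta\mu^\ell$, so
$$\mathbb E\Big[(y-\bar g)\prod_i\langle o_i,z\rangle^{\beta_i}\Big]\to0 .$$
Consequently $\mathbb E[(y-\bar g_\infty)P(\Pi_Vz)q(z)]=0$ for every polynomial $P$ and every $q$ of degree at most $\ell$.

Taking $q=1$ gives $\bar g_\infty=\mathbb E[y|\Pi_Vz]$. The other choices of $q$ give the premise of (1), so $\bar g_\infty=y^\star$. With (5), this yields $B(W)\to0$, a contradiction. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 1.1 (constant rank)

By the rank theorem, $h$ maps a neighborhood of $w_0$ onto a graph $\{t+\Gamma(t)\}$ over a ball of $\operatorname{Im}Dh(w_0)$. Here $\Gamma$ takes values in the orthogonal complement, $\Gamma(0)=0$ and $D\Gamma(0)=0$. The tangent space to the graph at $h(w)$ is $\operatorname{Im}Dh(w)$.

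Linearity in one block gives $h(w)\in\operatorname{Im}Dh(w)$, which means that $D\Gamma(t)t=\Gamma(t)$. So $\Gamma(\lambda t)/\lambda$ is constant in $\lambda\in(0,1]$. Its limit at $0$ is $0$, hence $\Gamma=0$. ∎

### B.2 Proof of Theorem 2.2 (slow dynamics)

**Step 1.** Let $e=w'+\nabla F$. We have
$$\tfrac d{dt}F\le-\tfrac12|\nabla F|^2+\tfrac12|e|^2. \tag{7}$$
So $F\le F(w_0)+1$ along the path, and (i) and (ii) apply. Also $\int|\nabla F|^2\le3K$, which gives $\int_0^t|\nabla F|\le\sqrt{3Kt}$ and $|w(t)-w_0|\le3\sqrt{Kt}$.

**Step 2.** We integrate (i), using
$$\langle\nabla F,\Pi(w-w_0)\rangle=-\tfrac12\tfrac d{dt}|\Pi(w-w_0)|^2+\langle e,\Pi(w-w_0)\rangle .$$
This gives $\int_0^t\mathcal E\le\delta(t+5\sqrt{Kt})$, and the first claim follows. If $T'>\delta$, it also gives a time $t_0\le\delta$ with $\mathcal E(t_0)\le6\sqrt{K\delta}$. If $T'\le\delta$, set $t_0=T'$.

**Step 3.** By (ii),
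$$\tfrac d{dt}\mathcal E=\langle\nabla\mathcal E,-\nabla\mathcal E-\nabla B+e\rangle\le-\tfrac14|\nabla\mathcal E|^2+K\sqrt{\mathcal E}+|e|^2 .$$
We integrate from $t_0$ and bound $\int\sqrt{\mathcal E}$ by Cauchy–Schwarz and the first claim. We obtain
$$\int_{t_0}^{T'}|\nabla\mathcal E|^2\le40K^2T\sqrt\delta,\qquad\text{hence}\qquad\int_{t_0}^{T'}|\nabla\mathcal E|\le7KT\delta^{1/4}.$$
On the initial interval, $\int_0^{t_0}|\nabla\mathcal E|\le\sqrt{3K\delta}+K\delta$. Since $w'+\nabla B=e-\nabla\mathcal E$ and $\int|e|\le\delta$, the second claim follows. ∎

### B.3 Proof of Theorem 2.3 (global convergence of the slow flow)

We use the notation of Appendix A and set $\mathcal K=\sum_{j>r}\kappa_jv_j^{\otimes3}$. The plan is to show that $\int\mathcal S$ is bounded and that $\mu$ never falls below $c/d$. Lemma A.5 then concludes.

**Step 0 (initialization).** Represent $U_0$ as $(ZZ^\top)^{-1/2}Z$, with $Z$ a standard Gaussian matrix. Its law is invariant under sign changes of the columns, so
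$$\mathbb E|\mathcal K(0)|^2=\sum_j\kappa_j^2\,\mathbb E|v_j(0)|^6\le Cd^{-2}.$$
This cancellation is the one behind [15]. For $d$ large, with probability at least $1-\varepsilon$,
$$\mu(0)\ge c/d,\qquad\max_j|v_j(0)|\le\omega/2,\qquad|\mathcal K(0)|\le\omega\rho .$$
The rest of the proof is deterministic.

**Step 1 (the irrelevant columns stay small).** As long as $\max_j|v_j|\le\omega$, Lemma A.3 gives
$$v_j'=-\nu Hv_j+q_j+p_j+e_j, \tag{8}$$
where the matrix $e=(e_j)$ satisfies $\int|e|\le d^{-2}+CT\iota^2\le2d^{-2}$. Since $\nu\ge1$ and $\rho\to0$,
$$\tfrac d{dt}|v_j|^2\le-|v_j|_H^2+2|v_j||e_j| .$$
Thus $|v_j(t)|\le\omega/2+2d^{-2}<\omega$, and (8) holds on all of $[0,T]$. Integrating the inequality, and then its sum over $j$, we get
$$\int_0^T|v_j|_H^2\,dt\le\omega^2,\qquad\int_0^T\mathcal S\,dt\le k+1. \tag{9}$$

**Step 2 (the third cumulants keep cancelling).** Let $J'=-\nu HJ$ with $J(0)=I$. Then $J(t)$ is a contraction. The difference $\Delta_j=v_j-Jv_j(0)$ satisfies
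$$\tfrac12\tfrac d{dt}|\Delta_j|^2\le-|\Delta_j|_H^2+C\rho|v_j|_H|\Delta_j|_H+2\omega|e_j|\le C\rho^2|v_j|_H^2+2\omega|e_j| .$$
By (9), $|\Delta_j|\le C\rho\omega$. Hence
$$|\mathcal K(t)|\le|J^{\otimes3}\mathcal K(0)|+C\sum_j|\Delta_j|\big(|v_j|^2+|v_j(0)|^2\big)\le C\omega\rho. \tag{10}$$

**Step 3 (a first bound on the eigenvalues).** Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of
$$\Sigma=\sum_jv_jv_j^\top=I-AA^\top,$$
so that $\mu=1-\lambda_r$. They are absolutely continuous in time. At almost every time there is an orthonormal eigenbasis $(u_i)$ with $\lambda_i'=u_i^\top\Sigma'u_i$. Put $H_i=|u_i|_H^2$. By (8),
$$\lambda_i'\le-2\lambda_iH_i+2\sum_j\langle v_j,u_i\rangle\langle q_j+p_j,u_i\rangle+2|e| . \tag{11}$$
By Lemma A.3 and Cauchy–Schwarz, the sum is at most $C\rho\sqrt{\lambda_iH_i\mathcal S}$. Therefore
$$\lambda_i'\le-\lambda_iH_i+C\rho^2\mathcal S+2|e|.$$
Divide by $\lambda_i+\rho^2$, sum over $i$ and integrate. By (9),
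$$\int_0^T\sum_i\frac{\lambda_iH_i}{\lambda_i+\rho^2}\,dt\le C\log d .$$
It follows that $\mathcal M=\sum_i\min(\lambda_i,\rho^2)H_i$ satisfies
$$\int_0^T\mathcal M\,dt\le C\rho^2\log d. \tag{12}$$

**Step 4 (the smallest overlap survives).** We estimate the contribution of the $q_j$ to (11) more carefully when $i=r$. Expanding $v_j$ in the eigenbasis gives
$$\sum_j\langle v_j,u_r\rangle\langle q_j,u_r\rangle=-\tfrac12\sum_{i,i'}\mathcal K[u_r,u_i,u_{i'}]\;\mathcal Q_{u_r}(u_i,u_{i'}) .$$
The entry $\mathcal K[u_r,u_i,u_{i'}]$ is bounded in absolute value by $C\omega\sqrt{\lambda_i}$, by Cauchy–Schwarz. It is also bounded by $C\omega\rho$, by (10). With (4), the display is thus at most $C\rho\sqrt{H_r\mathcal M}$. The contribution of the $p_j$ is at most $C\rho^2\sqrt{H_r\mathcal S}$.

Whenever $\lambda_r\ge1/2$, inequality (11) therefore gives
$$\lambda_r'\le-H_r+C\rho\sqrt{H_r\mathcal M}+C\rho^2\sqrt{H_r\mathcal S}+2|e|\le C\rho^2\mathcal M+C\rho^4\mathcal S+2|e| .$$
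By (9) and (12), the right side has integral at most $C\rho^4\log d=Cd^{-8/5}\log d$. Hence, for all $t\le T$ and $d$ large,
$$\mu(t)\ge\min\big(\mu(0),\tfrac12\big)-Cd^{-8/5}\log d\ge c/d .$$

**Step 5 (conclusion).** By Lemma A.5, $\mathcal S\ge cd^{-\ell}$ whenever $B(W)\ge\varepsilon$. By (9), the set of such times has measure at most $Cd^\ell$. ∎

### B.4 Proof of Theorem 2.4 (feature selection at large scale)

Write $(b^0,a^0)$ for the initial upper layers, and set
$$\Omega=\{w:\ U\in\mathcal U,\ |(b,a)-(b^0,a^0)|<1/2\},\qquad\delta=d^{-8\ell-17}.$$
The hypotheses give $\alpha\ge d/\delta$ and $\sqrt m\ge d/\delta$. We regard $B$ as a function of $w$ and write $f=\alpha h(w)$. Then $\mathcal E=F-B=\frac12\|f-g_U\|^2$.

We prove the conclusion for every path that satisfies $|w'+\nabla F|\le\delta/T$ until it leaves $\Omega$. This will also cover SGD.

**Step 1 (regularity).** The map $\zeta\mapsto\hat\zeta/|\hat\zeta|$ is a diffeomorphism onto an open hemisphere. By Lemma A.1(a), it sends the measure $|\hat\zeta|^2p_U(\zeta)d\zeta$ to a measure with bounded density. So for $b\in\mathbb R^{k+1}$ with $|b|\ge1/2$, and $t>0$,
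$$\mathbb E\big[|\hat\zeta|^2\,\mathbf 1\{|\langle b,\hat\zeta\rangle|\le t|\hat\zeta|\}\big]\le Ct. \tag{13}$$
In particular, on $\Omega$ the pre-activations are almost surely non-zero. Hence $\nabla F$ is the mean of the sample gradient $(f-y)\nabla_wf$, whose norm is at most $C\alpha^2m(1+|x|)^2$.

At two points of $\Omega$ at distance $t$, the sample gradients differ by at most $C\alpha^2m(1+|x|)^3(t+\theta)$, where $\theta$ is the fraction of pre-activations whose signs differ. A change of sign requires $|\langle b_i,\hat\zeta\rangle|\le Ct(1+|x|)$. By (13) and Markov's inequality, this has probability at most $C\sqrt{dt}$.

With $\Lambda=C\alpha^2md^2$, the sample gradient therefore has $L^2$ norm at most $\Lambda$, and
$$|\nabla F(w)-\nabla F(\tilde w)|\le\Lambda|w-\tilde w|^{1/4}\qquad\text{on }\Omega. \tag{14}$$

**Step 2 (approximation).** We use the following fact [2, App. D]. On $\mathbb S^k$ with its uniform probability measure, the operator $\psi\mapsto\int\psi(b)\langle b,\cdot\rangle_+\,db$ multiplies the spherical harmonics of even degree $n$ by non-zero numbers of order $(1+n)^{-(k+3)/2}$.

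Let $\chi$ be a smooth cutoff equal to $1$ for $|\zeta|\le\log d$ and to $0$ for $|\zeta|\ge2\log d$. Define an even function on $\mathbb S^k$ by the value $\chi g_U(\zeta)/|\hat\zeta|$ at $\pm\hat\zeta/|\hat\zeta|$, and by $0$ on the equator. It is smooth, and by Lemma A.1(a) its derivatives up to order $2k+2$ are at most $(\log d)^C$. Inverting the operator gives
$$\chi g_U(\zeta)=\int\psi_U(b)\langle b,\hat\zeta\rangle_+\,db,$$
where $\psi_U$ has norm at most $(\log d)^C$ in the Sobolev space of order $k$. This space embeds in the continuous functions.

Consider the random operator $\psi\mapsto\frac1m\sum_i\psi(b_i^0)\langle b_i^0,\hat\zeta\rangle_+$, from that Sobolev space to $L^2(e^{-c|\zeta|^2}d\zeta)$. It is an average of $m/2$ independent rank-one operators with bounded Hilbert–Schmidt norm. With probability at least $1-\varepsilon/2$, it is therefore within $C/\sqrt m$ of its mean. We work on this event, which does not depend on $U$.

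For $w\in\Omega$, put $\hat a_i=\psi_U(b_i^0)/(\alpha\sqrt m)$ and $\hat f=\alpha h(U,b,\hat a)$. Replacing $b^0$ by $b$ changes this function by at most
$$(\log d)^C\,\frac1m\sum_i|b_i-b_i^0|\le(\log d)^C/\sqrt m$$
in $L^2$. Hence, uniformly on $\Omega$,
$$|\hat a|\le\frac{(\log d)^C}\alpha=o(\delta),\qquad\|\hat f-g_U\|\le\frac{(\log d)^C}{\sqrt m}+Ce^{-c\log^2d}=o(\delta). \tag{15}$$

**Step 3 (condition (i)).** Let $w\in\Omega$ with $F(w)\le F(w_0)+1\le C$. Since $g_U-y^\star$ is orthogonal to all functions of $Ux$,
$$\mathcal E\le\langle f-y^\star,f-g_U\rangle=\langle f-y^\star,f\rangle-\langle\nabla_aF,\hat a\rangle+\langle f-y^\star,\hat f-g_U\rangle .$$
By (15), it suffices to find $\Pi$ such that $\|f-\alpha Dh(w)\Pi(w-w_0)\|=o(\delta)$.

If $\tau=0$, let $\Pi$ project on the block $a$. The difference is then zero.

If $\tau=1$, let $\Pi$ project on $(b,a)$, and write $\beta_i=b_i-b_i^0$. Since $h(U,b^0,a^0)=0$, the difference is bounded pointwise by
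$$\frac\alpha{\sqrt m}\sum_i|\beta_i|\,|\hat\zeta|\,\Big(|a_i-a_i^0|+\mathbf 1\{|\langle b_i^0,\hat\zeta\rangle|\le|\beta_i||\hat\zeta|\}\Big).$$
By (13) and Hölder's inequality, its norm is at most
$$C\alpha m^{-1/2}\Big(1+\sum_i|\beta_i|^{3/2}\Big)\le C\alpha m^{-1/4}\le C/\alpha=o(\delta).$$

**Step 4 (condition (ii)).** At the same points $w$, let $\phi=f-g_U$, so that $\|\phi\|^2=2\mathcal E\le C$. Applying (2) to $f$ and to $g_U$ and subtracting gives
$$\langle\nabla_U\mathcal E,\Delta\rangle=\mathbb E[\phi(g_U-y)S_\Delta]+\tfrac12\mathbb E[\phi^2S_\Delta]. \tag{16}$$
The first term is at most $C|\Delta|\|\phi\|$ in absolute value.

Take first $\Delta=U$. Since $UG=\zeta-U\bar x$ and $|\bar x|\le L\sqrt d$, we have $S_U\ge|\zeta|^2/3-Cd$. So (16) yields
$$\mathbb E[\phi^2|\zeta|^2]\le C(d+|\nabla\mathcal E|).$$

Now take $\Delta=\nabla B(U)$, for which $\Delta U^\top=0$. The trace in $S_\Delta$ vanishes, and $\Delta G$ is centered and independent of $(UG,\bar x)$. Therefore
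$$|\mathbb E[\phi^2S_\Delta]|=\big|\mathbb E[\phi^2\langle Q^{-1}(\zeta-U\bar x),\Delta\bar x\rangle]\big|\le C\sqrt d\;\mathbb E[\phi^2(|\zeta|+\sqrt d)] .$$
By Cauchy–Schwarz and the previous bound,
$$|\langle\nabla B,\nabla\mathcal E\rangle|\le Cd\,\|\phi\|\,(1+|\nabla\mathcal E|)\le\tfrac12|\nabla\mathcal E|^2+Cd^2\sqrt{\mathcal E}.$$
So (ii) holds with $K=Cd^2$.

**Step 5 (conclusion).** Let $C_1\ge1$ be the constant of Theorem 2.3 for the accuracy $\varepsilon/3$. We also work on the event of that theorem, and take $T=2C_1d^\ell$. By Theorem 2.2, until the path leaves $\Omega$,
$$\int|w'+\nabla B|\,dt\le\gamma:=11KT\delta^{1/4}\le Cd^{-\ell-9/4}.$$
Since $B$ does not depend on $(b,a)$, the upper layers move by at most $\gamma$. Since $\nabla B\,U^\top=0$, we have $\int|Q'|\le C\gamma$. The path thus stays in a compact subset of $\Omega$, and it extends to $[0,T]$.

Let $W=Q^{-1/2}U$. The function $B$ is invariant under invertible maps acting on the left. So $B(W)=B(U)$ and $\nabla B(U)=Q^{-1/2}\nabla B(W)$. It follows that
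$$W'+\nabla B(W)=(I-Q^{-1})\nabla B(W)+Q^{-1/2}\big(U'+\nabla B(U)\big)+(Q^{-1/2})'U .$$
The norm of the right side has integral at most $CT\gamma\le d^{-2}$.

By Theorem 2.3, we have $B\ge\varepsilon/3$ on a set of times of measure at most $T/2$. By Theorem 2.2, we have $\mathcal E\ge\varepsilon/3$ on a set of measure $o(T)$. So $F\le2\varepsilon/3$ at some time, and (7) gives $F(w(T))\le2\varepsilon/3+\delta^2\le\varepsilon$. ∎

### B.5 Proof of Corollary 2.5 (SGD)

Run SGD on $F$ with batch size $n$ and step-size $\eta$, and interpolate the iterates linearly. Choose $\eta$ such that $T/\eta$ is an integer and
$$\Lambda(2\eta\Lambda)^{1/4}\le\delta/(2T).$$
Then choose $n\ge4\Lambda^2T^3/(\varepsilon\eta\delta^2)$.

By Chebyshev's inequality and a union bound, the following holds with probability at least $1-\varepsilon$: each of the first $T/\eta$ stochastic gradients that is evaluated in $\Omega$ is within $\delta/(2T)$ of its mean. The corresponding steps have length at most $2\eta\Lambda$. By (14), the interpolated path satisfies $|w'+\nabla F|\le\delta/T$ until it leaves $\Omega$, so Section B.4 applies. Both $n$ and $T/\eta$ can be taken of size $(\alpha md^\ell)^{O(1)}$. ∎

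### B.6 Proof of Proposition 3.1 (the lazy phase)

Let $U\in\mathcal U$, and let $A$ be its first $r$ columns. The vector $Ux$ is $As+UG$ plus a term independent of $(s,y,G)$. Hence
$$\operatorname{Var}(g_U)\le\operatorname{Var}\big(\mathbb E[y\,|\,As+UG]\big).$$
Conditioning on $As+UG=u$ tilts the law of $(s,y)$ by the exponential of a function bounded by $C|A|(1+|u|)$. Along this tilt, the derivative of the mean of $y$ is its covariance with that function. So the mean changes by at most $C|A|(1+|u|)$, and
$$B(U)=R_0-\tfrac12\operatorname{Var}(g_U)\ge R_0-C|A|^2 .$$

With probability at least $1-\varepsilon$, we have $|A(0)|^2\le C/d$. Since $h(U,b^0,a^0)=0$ for all $U$, the range of $Dh(w_0)$ consists of functions of $U_0x$. This proves the first claim.

For the second, dissipation of energy gives $|w_\alpha(t)-w_0|^2\le tF(w_0)/\alpha^2$. If $t/\alpha^2\le c$, then $U\in\mathcal U$ and the bound on $B$ applies. Otherwise the claim is trivial. ∎

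### B.7 Proof of Proposition 3.2 (fixed features)

We adapt the dimension argument of [14]. After rotation, $z=\Theta^\top x$ for a uniform orthonormal frame $\Theta\in\mathbb R^{d\times r}$. With respect to the standard Gaussian measure $\gamma_d$, the law of $x$ has a density that is at least $e^{-C(1+|z|)}$.

Setting the functions of $\mathcal H_d$ to zero outside $\{|x|\le2\sqrt d\}$ increases their risk by $o(1)$, and functions of infinite risk can be discarded. So we may assume that $\mathcal H_d$ has a basis $(f_i)$ that is orthonormal in $L^2(\gamma_d)$ and supported in that ball. For $t=(\log d)^{2/3}$,
$$\mathbb E_\Theta\int\sum_if_i^2\,\mathbf 1\{|z|>t\}\,d\gamma_d\le Cd^ne^{-ct^2}\to0 .$$
So with probability tending to $1$, every $f\in\mathcal H_d$ has at least half of its squared $L^2(\gamma_d)$ norm on $\{|z|\le t\}$. On this event $\|f\|_{\gamma_d}\le d^{o(1)}\|f\|$.

The function $y^\star$ of $z$ is bounded and not constant. So on some ball it is not a polynomial of degree at most $n$. Hence there is a bounded, compactly supported $\psi$ on $\mathbb R^r$ that is $\gamma_r$-orthogonal to these polynomials and satisfies $\int\psi y^\star d\gamma_r=1$. From here on, constants may depend on $n$.

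Let $\psi_\Theta=\psi(\Theta^\top\cdot)$. The Hermite expansion gives
$$|\langle\psi_\Theta,\psi_{\Theta'}\rangle_{\gamma_d}|\le C|\Theta^\top\Theta'|^{n+1}.$$
So the operator $\mathbb E[\psi_\Theta\otimes\psi_\Theta]$ has Hilbert–Schmidt norm at most $Cd^{-(n+1)/2}$. The projection of $\psi_\Theta$ on $\mathcal H_d$ therefore has mean squared norm at most $d^{n/2}\cdot Cd^{-(n+1)/2}=Cd^{-1/2}$.

Thus, with probability tending to $1$, every $f\in\mathcal H_d$ with $R(f)\le1$ satisfies $|\langle f,\psi_\Theta\rangle_{\gamma_d}|\le1/2$. The density of $x$ is bounded below on the support of $\psi_\Theta$, so for such $f$,
$$\tfrac12\le\langle y^\star-f,\psi_\Theta\rangle_{\gamma_d}\le C\|f-y^\star\| .$$
This proves the proposition. ∎
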